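# How much can adaptive snapshot selection help? Sharp complexity of gradient tracking with variance reduction

Claude

*Autonomous unpublished manuscript*

**Abstract:** In gradient tracking with variance reduction (GT-VR), each of $n$ agents occasionally refreshes a stored full gradient. Zan and Chen proposed choosing these agents by gradient-based Markov subsampling (GMS). We determine what any selection rule can achieve with a constant step size. We consider problems with $L$-smooth nonconvex components, initial gap $\Delta$ and initial gradient dispersion at most $L\Delta$. The mixing matrix has consensus rate at most $\rho$, and is symmetric positive semidefinite if $\rho^2>1/3$. With $q$ refreshes per iteration on average, the best worst-case number of iterations needed to reach a small mean squared gradient norm $\epsilon$ is

$$\Theta\left(\left[\frac1{1-\rho}+\Big(\frac n{q^2}\Big)^{1/3}+\frac{\rho\sqrt{n/q}}{(1-\rho)^{1/4}}\right]\frac{L\Delta}{\epsilon}\right).$$

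Independent coin flips attain this order, and the lower bound holds even for rules that know the objective. On every bounded-degree network with $\rho^2\le1/3$, GMS without burn-in has worst-case complexity $\Theta(\sqrt n\,L\Delta/\epsilon)$, whatever the value of $q$. With exact averaging, a fixed burn-in $t_0\ge1$ gives complexity $\Theta(n^{2t_0/3}L\Delta/\epsilon)$.

**Keywords:** distributed nonconvex optimization; gradient tracking; variance reduction; Markov subsampling; lower bounds

**Mathematics Subject Classification:** 90C15, 90C26, 68W15

## 1. Introduction

Variance reduction replaces most full gradient computations by sampled corrections to a stored snapshot. Johnson and Zhang introduced this construction in SVRG [1]. Reddi et al. [2] and Allen-Zhu and Hazan [3] proved a gradient complexity proportional to $M^{2/3}$ for nonconvex sums of $M$ terms. Kovalev, Horváth, and Richtárik studied a version in which a coin flip decides when the snapshot is renewed [4].

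In a network, these estimators are usually combined with gradient tracking, developed by Di Lorenzo and Scutari [5] and by Nedić, Olshevsky, and Shi [6]. Koloskova, Lin, and Stich [7] and Alghunaim and Yuan [8] sharpened its dependence on the spectral gap for symmetric matrices and noise of bounded variance. For $m$ samples per agent, Xin, Khan, and Kar analyzed GT-SAGA on general doubly stochastic networks [9]. Their bound contains the centralized term $m^{2/3}/n^{1/3}$, and also a term $\sqrt m/(1-\rho)^{3/4}$ that does not decrease with $n$. Jiang et al. introduced GT-VR, in which snapshots are refreshed by independent Bernoulli trials [10].

Building on the sampler of Gong, Xi, and Xu [11], Zan and Chen replaced these trials by a Markov chain that favors agents with large gradients [12]. They state an $O(1/k)$ rate and argue that the new selection improves its constant. However, their hypotheses require $\rho^2<1/3$ and force $q>3n/4$, although the method is intended for $q\ll n$.

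General oracle bounds do not settle whether such an improvement is possible. Recursive estimators attain a $\sqrt M$ dependence in networks [13], which Peng, Tang, and Jia proved optimal for individually smooth components [14]. These results do not distinguish between refresh rules for GT-VR. We know of no earlier lower bound that captures the interaction between stale snapshots and imperfect averaging.

This paper makes three contributions, all for constant step sizes and under Assumption 1 below.

1. *A guarantee for adaptive selection:* We prove an $O(1/k)$ bound from conditional refresh probabilities alone. No stationarity is needed, and refreshes may be arbitrarily rare.
2. *A matching lower bound for all rules:* For small $\epsilon$, no rule improves on Bernoulli selection by more than a constant in the worst case over problems and networks. In particular, a $\sqrt m$ term like that of [9] is unavoidable for GT-VR. For positive semidefinite matrices, its exact spectral factor is $(1-\rho)^{-1/4}$.
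3. *The complexity of GMS:* When $\rho^2\le1/3$, GMS without burn-in has the worst-case complexity of one uniform refresh per iteration. With exact averaging, we also determine the polynomial loss caused by burn-in.

Section 2 describes the algorithms and the main example. Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2. Methodology

We consider $n\ge2$ agents, each with $m\ge3$ components, and the problem

$$\min_{x\in\mathbb R^d}f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i=\frac1m\sum_{j=1}^mf_{i,j}.$$

### 2.1. Notation and preliminaries

Bold letters stack the agents' vectors, and a bar denotes their average. The mixing matrix $W$ acts on the agent index. Let $J=\mathbf 1\mathbf 1^\top/n$. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_\infty$ is the largest absolute row sum. Given $\rho\in[0,1)$ and a step size $\eta$, we write

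$$\chi=\frac1{1-\rho},\qquad\beta=\rho^2\sqrt\chi,\qquad h=\eta L,\qquad T=\frac{L\Delta}{\epsilon},\qquad W_\rho=\rho I+(1-\rho)J.$$

The positive constants $c,C$ may change from line to line. They are universal unless a dependence is indicated.

### 2.2. The GT-VR algorithm with a general refresh rule

Start from $x_i^0=\tau_i^0=0$ and $y_i^0=v_i^0=\nabla f_i(0)$. Iteration $k\ge1$ has four steps.

1. Set $\mathbf x^k=W(\mathbf x^{k-1}-\eta\mathbf y^{k-1})$.
2. Choose a set $S^k$ of agents. Set $\tau_i^k=x_i^k$ if $i\in S^k$, and $\tau_i^k=\tau_i^{k-1}$ otherwise.
3. Each agent draws a fresh independent uniform index $j$ and sets
$$v_i^k=\nabla f_{i,j}(x_i^k)-\nabla f_{i,j}(\tau_i^k)+\nabla f_i(\tau_i^k).$$
4. Set $\mathbf y^k=W(\mathbf y^{k-1}+\mathbf v^k-\mathbf v^{k-1})$.

The pseudocode of [12] prints the previous iterate in the second case of step 2. We follow its analysis [12, (A.8)], in which an unselected agent keeps its snapshot.

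A *refresh rule* chooses $S^k$. It may use the entire problem, the history $\mathcal H_k$ before step 2, and its own randomness. It has *budget* $q\in(0,n]$ if

$$\mathbb E\sum_{k=1}^K|S^k|\le qK\quad\text{for every }K.$$

The *Bernoulli rule* selects each agent independently with probability $q/n$.

### 2.3. The GMS-GT-VR algorithm

Let $g_i$ be the norm of $\nabla f_i$ at the agent's snapshot or at its current iterate. Our results cover both choices.

GMS draws $i_1$ uniformly. Given $i_t$, it draws candidates $j$ uniformly from all $n$ agents until one is accepted, and calls that candidate $i_{t+1}$. The acceptance probability is $1$ if $g_j\ge g_{i_t}$, and $g_j/g_{i_t}$ otherwise. For an integer $q\ge1$ and a burn-in $t_0\ge0$, the output is

$$S^k=\{i_{t_0+1},\dots,i_{t_0+q}\}.$$

Thus GMS runs the chain of accepted Metropolis states, as studied by Douc and Robert [15]. Repeated states are allowed. The burn-in is set to zero in [12].

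### 2.4. A family of hard examples

For $U>0$, define a ramp $\ell$ by $\ell(0)=0$ and $\ell'(u)=\max\{0,\min\{1,U+1-u\}\}$. Fix a smooth even function $\psi$, nondecreasing in $|z|$, with $\psi=0$ for $|z|\le1$ and $\psi=1$ for $|z|\ge2$. For $A>0$, let

$$F(u,z)=-\ell(u)+A\psi(z)(1+\sin u)+\tfrac12z^2.$$

If $u\le U$ and $|z|\le1$, then $\partial_uF=-1$. Also, $|\partial_zF|\ge|z|$ everywhere. Hence

$$\|\nabla F(u,z)\|\ge1\ \text{ for }u\le U,\qquad F(0,0)-\inf F\le U+1.\tag{2.1}$$

For a set $\mathcal A$ of agents and parameters $\delta,\sigma>0$, put $R=\sigma/\delta^2$ and

$$f_{i,j}(u,z)=\delta F(u,z)+\mathbb I_{\{i\in\mathcal A\}}\,\sigma R\sin\frac zR\,\cos\Big(\frac uR+\frac{2\pi j}m\Big).\tag{2.2}$$

Every local objective equals $\delta F$. For fixed $A$ and small $\delta$, every component is $1$-smooth.

Informally, the regions where $\cos u\ge1/2$ act as gates. Stale snapshots scatter the agents in the $z$ direction, and inside a gate an agent with $|z|\ge2$ pushes backward. This can happen even when $\bar z=0$. The picture resembles the entropic barriers of Zwanzig [16].

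## 3. Theoretical results

**Assumption 1.**

1. ***(Smoothness)*** *Every $\nabla f_{i,j}$ is $L$-Lipschitz.*
2. ***(Initialization)*** *We have $f(0)-\inf f\le\Delta$ and $\zeta^2:=\frac1n\sum_i\|\nabla f_i(0)-\nabla f(0)\|^2\le L\Delta$.*
3. ***(Network)*** *The matrix $W$ is doubly stochastic, with $\|W-J\|\le\rho<1$. If $\rho^2>1/3$, it is also symmetric positive semidefinite.*

The third condition includes every network allowed in Theorem 1 of [12]. We call a doubly stochastic $W$ *$D$-sparse* if $\|W-J\|^2\le1/3$ and each column has at most $D$ nonzero entries.

Two lemmas describe the network and the sampler. Put $Q=W-J$ and $B_t=tQ^{t+1}-(t-1)Q^t$ for $t\ge1$.

**Lemma 1.** *Under Assumption 1, the consensus error $\mathbf X^k=(I-J)\mathbf x^k$ satisfies*

$$\mathbf X^k=-\eta\Big[kQ^k\mathbf v^0+\sum_{t=1}^{k-1}B_t(\mathbf v^{k-t}-\mathbf v^0)\Big].\tag{3.1}$$

*Moreover, $\sum_tB_t=0$ and $\|B_t\|\le C\rho^2e^{-t/(2\chi)}$.*

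**Lemma 2.** *For arbitrary norms $g_i$ and every set $\mathcal B$ of $s$ agents, GMS satisfies $\mathbb P(i_t\in\mathcal B)\ge(s/n)^t/t!$.*

**Theorem 1.** *Let Assumption 1 hold. Suppose there are constants $\alpha_1\ge\dots\ge\alpha_n\ge1$ and $\kappa\ge1$ such that, for all $k$, $i$ and nonempty $\mathcal B$,*

$$\mathbb E\big[|S^k\cap\mathcal B|\mid\mathcal H_k\big]\ge\frac{|\mathcal B|}{\alpha_{|\mathcal B|}},\qquad\mathbb P(i\in S^k\mid\mathcal H_k)\le\frac{\kappa}{\alpha_1}.\tag{3.2}$$

*Assume that $\kappa\le n$ or $\rho=0$, and put $H^2=\frac1n\sum_s\alpha_s^2$. If*

$$h\Big[\chi+(H^2/n)^{1/3}+\sqrt{\beta H}+\beta\sqrt\kappa\Big]\le c,\tag{3.3}$$

*then, for every $K\ge1$,*

$$\frac1K\sum_{k<K}\mathbb E\Big[\|\nabla f(\bar x^k)\|^2+\frac{L^2}n\|\mathbf X^k\|^2\Big]\le\frac{CL\Delta}{hK}.$$

We measure complexity by the stationarity criterion of [12].

**Definition 1** (Complexity and stalling)**.** *The iteration complexity of a rule on $W$ is*

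$$\inf_{\eta>0}\ \sup\ \min\Big\{K:\frac1K\sum_{k<K}\mathbb E\|\nabla f(\bar x^k)\|^2\le\epsilon\Big\},$$

*where the supremum is over problems satisfying Assumption 1. A run **stalls for $K$ iterations** if, with probability at least $1/2$, we have $\|\nabla f\|^2\ge4\epsilon$ at all the points $x_i^k$ and $\bar x^k$ with $k\le K$.*

Stalling implies a lower bound on the complexity. It also shows that returning the best iterate would not help. Define

$$\Gamma(q)=\frac1{1-\rho}+\Big(\frac n{q^2}\Big)^{1/3}+\frac{\rho\sqrt{n/q}}{(1-\rho)^{1/4}}.$$

**Theorem 2.** *In each case below, for every $\eta>0$ there is a problem on $\mathbb R^2$ satisfying Assumption 1 on which every rule with budget $q$ stalls for the stated number of iterations.*

1. *If $W=W_\rho$ and $T\ge C(\chi+n/q)$, the number is $c\,\Gamma(q)T$.*
2. *If $W$ is any $D$-sparse matrix, $1\le q\le c_Dn/\log^{24}n$ and $T\ge C_Dn/q$, the number is $c_D\sqrt{n/q}\,T$.*

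**Theorem 3.** *Let $n\ge3$ and $1\le q\le n$, and let $T$ be sufficiently large in terms of $n$, $t_0$ and, in case 2, $D$. The iteration complexity of GMS-GT-VR is:*

1. *$\Theta\big((n^{1/3}+\rho\sqrt n)\,T\big)$ if $t_0=0$, $W=W_\rho$ and $\rho^2\le1/3$;*
2. *$\Theta_D(\sqrt n\,T)$ if $t_0=0$ and $W$ is any $D$-sparse matrix;*
3. *$\Theta_{t_0}(n^{2t_0/3}\,T)$ if $t_0\ge1$ and $W=J$.*

*The upper bound in case 1 holds for every doubly stochastic $W$ with $\|W-J\|\le\rho$. The lower bounds hold in the stalling sense on $\mathbb R^4$.*

**Remark 1** (The cost of gradient-based selection)**.** On a $D$-sparse network, Theorem 1 gives $O(\sqrt{n/q}\,T)$ iterations for Bernoulli selection with $q\ge1$. GMS without burn-in is therefore slower in the worst case by a factor of order at least $\sqrt q$. The reason is that linear terms summing to zero can redirect the sampler without changing either $f$ or the gradient noise.

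**Corollary 1.** *Take the worst case over the problems and matrices of Assumption 1, with $T$ sufficiently large.*

1. ***Iteration complexity:*** *The optimum over rules with budget $q$ is $\Theta(\Gamma(q)T)$. The Bernoulli rule attains it.*
2. ***Gradient complexity:*** *Charge $2+qm/n$ component gradients per agent and iteration. The optimum over budgets and rules is, per agent,*
$$\Theta\left(\left[\frac1{1-\rho}+\frac{m^{2/3}}{n^{1/3}}+\frac{\rho\sqrt m}{(1-\rho)^{1/4}}\right]T\right).$$

**Remark 2** (The limit of parallel speedup)**.** For fixed $\rho\in(0,1)$, this cost has the centralized SVRG order $(nm)^{2/3}T/n$ exactly when $n=O(\sqrt m)$. No refresh rule extends that range.

## 4. Conclusions

Under Assumption 1, we have determined the optimal worst-case complexity of constant-step GT-VR over all refresh rules. Bernoulli selection is optimal up to a universal constant, while GMS can lose polynomial factors.

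The lower bounds concern the GT-VR recursion, and the hard problem may depend on the step size. They do not cover varying step sizes. They also do not contradict the gains on particular least-squares problems reported in [12]. Identifying problem classes on which gradient norms provably improve the selection is a natural next question.

## Appendix

Let $\mathcal F_k$ be the history up to and including the choice of $S^k$, and put $\xi_i^k=v_i^k-\nabla f_i(x_i^k)$. Given $\mathcal F_k$, these vectors are independent across agents, have mean zero, and have second moments at most $L^2\|x_i^k-\tau_i^k\|^2$. Double stochasticity gives $\bar x^{k+1}=\bar x^k-\eta\bar v^k$.

*Proof of Lemma 1.* Unrolling the recursions gives

$$\mathbf X^k=-\eta\Big[kQ^k\mathbf v^0+\sum_{s=1}^{k-1}(k-s)Q^{k-s+1}(\mathbf v^s-\mathbf v^{s-1})\Big].$$

Summation by parts yields (3.1). The partial sums of $B_t$ are $tQ^{t+1}$, which tend to zero.

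We have $\|B_1\|\le\rho^2$. Let $t\ge2$. If $\rho^2\le1/3$, then $\|B_t\|\le2t\rho^t\le C\rho^2e^{-t/2}$. Otherwise, $B_t$ is symmetric, with eigenvalues

$$\mu^{t+1}-(t-1)\mu^t(1-\mu),\qquad0\le\mu\le\rho.$$

The arithmetic-geometric mean inequality gives $(t-1)\mu^{(t-2)/2}\le\sum_{s=0}^{t-2}\mu^s$. Thus each eigenvalue is a difference of two numbers in $[0,\rho^{(t+2)/2}]$. The bound follows from $\rho\le e^{-1/\chi}$. □

*Proof of Lemma 2.* Order $\mathcal B$ by nondecreasing $g_i$. A transition to any given agent with an equal or larger norm has probability at least $1/n$. There are $\binom{s+t-1}t\ge s^t/t!$ nondecreasing sequences of length $t$ in $\mathcal B$, each of probability at least $n^{-t}$. □

The upper bound uses a small-gain argument in the spirit of [6]. Let $\bar g^k=\frac1n\sum_i\nabla f_i(x_i^k)$ and

$$\mathsf G^2=\sum_{k<K}\mathbb E\|\bar g^k\|^2,\qquad\mathsf X^2=\frac{L^2}n\sum_{k<K}\mathbb E\|\mathbf X^k\|^2,\qquad\mathsf N^2=\frac1n\sum_{k<K}\mathbb E\|\boldsymbol\xi^k\|^2.$$

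Conditional independence gives $\sum_{k<K}\mathbb E\|\bar\xi^k\|^2=\mathsf N^2/n$.

**Proposition 1.** *Under Assumption 1 and (3.2),*

$$\mathsf X\le C\big[h\chi^{3/2}\zeta+h^2\chi^2\mathsf G+h\chi\mathsf X+h\beta(1+h\chi)\mathsf N\big],\tag{A.1}$$

$$\mathsf N\le2\sqrt\kappa\,\mathsf X+h\sqrt{\alpha_1/n}\,\mathsf N+\sqrt6\,hH\mathsf G.\tag{A.2}$$

*Proof.* 1. *The consensus error.* Let $\mathbf a^s$ stack the vectors $\nabla f_i(\bar x^s)$, with $\bar x^s=0$ for $s\le0$. In (3.1), write

$$\mathbf v^s-\mathbf v^0=(\mathbf a^s-\mathbf a^0)+\big(\nabla f_i(x_i^s)-\nabla f_i(\bar x^s)\big)_i+\boldsymbol\xi^s.$$

We bound the contributions to $\mathsf X$ separately. The initial term in (3.1) contributes at most $Ch\chi^{3/2}\zeta$. The second term above contributes at most $h\sum_t\|B_t\|\mathsf X\le Ch\chi\mathsf X$. By orthogonality of martingale differences, the third contributes at most $h(\sum_t\|B_t\|^2)^{1/2}\mathsf N\le Ch\beta\mathsf N$.

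Since $\sum_tB_t=0$, the remaining convolution equals $\sum_{t\ge1}B_t(\mathbf a^{k-t}-\mathbf a^k)$. Separating drift from noise gives

$$\Big(\sum_{k<K}\mathbb E\|\bar x^k-\bar x^{k-t}\|^2\Big)^{1/2}\le\eta\big(t\mathsf G+\sqrt{t/n}\,\mathsf N\big).$$

By Lemma 1, this convolution contributes at most $Ch^2(\chi^2\mathsf G+\beta\chi\mathsf N)$. This proves (A.1).

2. *The snapshot error.* Let $t_i\le k$ be the last refresh time of agent $i$, or zero if there is none. Define

$$P_i^k=X_i^{t_i}+\eta\sum_{s=t_i}^{k-1}\bar\xi^s,\qquad e_i^k=\eta\sum_{s=t_i}^{k-1}\|\bar g^s\|.$$

Then $\|x_i^k-\tau_i^k\|\le\|X_i^k\|+\|P_i^k\|+e_i^k$. Condition (3.2) implies

$$\mathbb E\|P_i^{k+1}\|^2\le\Big(1-\frac1{\alpha_1}\Big)\big(\mathbb E\|P_i^k\|^2+\eta^2\mathbb E\|\bar\xi^k\|^2\big)+\frac\kappa{\alpha_1}\mathbb E\|X_i^{k+1}\|^2.$$

Consequently,

$$\frac{L^2}n\sum_{k<K}\sum_i\mathbb E\|P_i^k\|^2\le\frac{h^2\alpha_1}n\mathsf N^2+\kappa\mathsf X^2.$$

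For a nonnegative vector $e$ with decreasing rearrangement $e_{(s)}$, put

$$\Psi(e)=\sum_s\alpha_se_{(s)}^2=\int_0^\infty\ \sum_{s\le|\{i:\,e_i^2>r\}|}\alpha_s\,dr.$$

Let $e'$ be $e^k$ with the entries in $S^{k+1}$ set to zero. Removing $j$ agents from a level set of size $s$ reduces the integrand by at least $j\alpha_s$. Hence (3.2) gives

$$\mathbb E[\Psi(e')\mid\mathcal H_{k+1}]\le\Psi(e^k)-\|e^k\|^2.$$

With $b=\eta\|\bar g^k\|$, we have $e^{k+1}\le e'+b\mathbf 1$. By Cauchy–Schwarz and $H\ge1$,

$$\Psi(e^{k+1})\le\Psi(e')+2b\sqrt nH\|e^k\|+nHb^2\le\Psi(e')+\tfrac12\|e^k\|^2+3nH^2b^2.$$

Summation yields $\sum_{k<K}\mathbb E\|e^k\|^2\le6nH^2\eta^2\mathsf G^2$. Minkowski's inequality now gives (A.2). □

*Proof of Theorem 1.* Denote the constant in (3.3) by $c_*$. Note that $\sqrt{\alpha_1/n}\le(H^2/n)^{1/4}\le1+(H^2/n)^{1/3}$. For small $c_*$, (A.2) therefore gives

$$\mathsf N\le4\sqrt\kappa\,\mathsf X+5hH\mathsf G.$$

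Substitute this into (A.1) and absorb the terms containing $\mathsf X$. We obtain

$$\mathsf X\le C\sqrt\chi\,\zeta+Cc_*^2\mathsf G.$$

Smoothness and the identity $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ give

$$\sum_{k<K}\mathbb E\|\nabla f(\bar x^k)\|^2+(1-h)\mathsf G^2\le\frac{2L\Delta}h+\mathsf X^2+\frac hn\mathsf N^2.$$

The last term is at most $32h(\kappa/n)\mathsf X^2+50c_*^3\mathsf G^2$. By hypothesis, either $\kappa\le n$ or $\mathsf X=0$. Add $\mathsf X^2$ to both sides and absorb the terms containing $\mathsf G^2$. The resulting bound is $2L\Delta/h+C\chi\zeta^2\le CL\Delta/h$. □

We turn to the lower bounds. It suffices to construct $1$-smooth components, run with step size $h$, such that the gradient norm stays at least $\gamma$ and both the initial gap and $\zeta^2$ are at most $\gamma^2T/4$. Indeed, rescaling to $Ls^2f_{i,j}(x/s)$ with $s=2\sqrt\epsilon/(L\gamma)$ gives Assumption 1 and gradient norms at least $2\sqrt\epsilon$. Whenever the objective contains the ramp $-\gamma\ell$, we take $U=\gamma T/4-1$.

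**Proposition 2.** *Let $T\ge C\chi$. In each case below, there is a problem on which every refresh rule stalls:*

1. *for $T/(8h)$ iterations, for any $h$ and $W$;*
2. *forever, if $h\ge2$;*
3. *forever, if $W=W_\rho$ and $12/\chi<h<2$.*

*Proof.* We take $f_{i,j}=f_i$, so snapshots have no effect. For case 1, use $f_i=-\ell(u)$, whose iterates satisfy $u^k\le hk$. For case 2, use $f_i=\frac12(u-1)^2$.

In case 3, we have $\rho>5/6$ and $b:=2/(h\rho\chi)\le1/5$. Let $O_i$ be the reflection of the plane in the line of angle $\pi i/n$. Then $O_i^2=I$ and $\sum_iO_i=0$. With $e_1=(1,0)^\top$, set

$$f_i(x)=-\tfrac12\ell(u)+\tfrac b2x^\top O_ix-e_1^\top O_ix.$$

As long as every $u_i^k\le U$, the iterates have the form $x_i^k=\bar u^ke_1+X_kO_ie_1$ and $y_i^k=\bar y^k+Y_kO_ie_1$, where

$$\bar u^{k+1}-\bar u^k=h(\tfrac12-bX_k),\qquad X_{k+1}=\rho(X_k-hY_k),\qquad Y_{k+1}=\rho\big(Y_k+b(\bar u^{k+1}-\bar u^k)\big).$$

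Here $X_0=0$ and $Y_0=-1$. With $\mu=3\rho-2$, substitution verifies that

$$bX_k=\tfrac23(1-\mu^k),\qquad Y_k=-\tfrac13(1+2\mu^k),\qquad\bar u^{k+1}-\bar u^k=\tfrac h6(4\mu^k-1).$$

Thus $u_i^k\le2\chi\le U$ for all $k$. Since $f=-\ell/2$, the gradient norm remains $1/2$. □

The main estimate concerns example (2.2). Let $\Lambda=\sum_t\|B_t\|_\infty$, and let $e_l$ denote the coordinate vectors of $\mathbb R^n$.

**Proposition 3.** *Let $W$ satisfy Assumption 1, with $h<2$ and $h\chi\le12$. Let $|\mathcal A|=a\ge1$ and $p\in(0,1]$. Suppose that either $\rho=0$, or*

$$a\ge n/3\qquad\text{and}\qquad\sum_{t\le\lceil\chi/2\rceil}\min_l\|B_te_l\|^2\ge c_1\beta^2.\tag{A.3}$$

*Put*

$$\Gamma_0=\max\Big\{\Big(\frac a{n^2p^2}\Big)^{1/3},\sqrt{\beta/p}\Big\},\qquad\delta=(h\Gamma_0)^{-1/6},\qquad\nu=\delta(1+h\Lambda).$$

*If $\nu\le c$, then $A$ and $\sigma$ can be chosen so that the components (2.2) are $1$-smooth and the following holds. Every rule satisfying $\mathbb E\sum_{k=1}^K|S^k\cap\mathcal A|\le paK$ for all $K$ has*

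$$\mathbb E\max_{i,\ k\le K}u_i^k\le C\delta\Big(\frac1p+\frac K{\Gamma_0}\Big).\tag{A.4}$$

*In particular, if $T\ge C/p$, the rescaled run stalls for $c\,\Gamma_0T$ iterations. The constants depend only on $c_1$.*

*Proof.* Set

$$\theta=\frac{ha}{n^2}+h^2\beta^2\le26,\qquad\sigma=\frac\lambda{\sqrt\theta},\qquad w=\lceil12/h\rceil.$$

We choose the constant $\lambda\ge6$ first, then $A$, and finally the upper bound on $\nu$. We have $\sigma\ge1$, $w\ge\max\{\chi,7\}$ and $12\le hw\le14$.

Since $h\Gamma_0\ge1$, the definition of $\Gamma_0$ gives $\theta/p^2\ge(h\Gamma_0)^3/h^2$. Therefore

$$pR\le\lambda h\delta^7.\tag{A.5}$$

All initial gradients agree, so Lemma 1 gives

$$\mathbf x^k=-h\sum_{s<k}(J+B_{k-s})\mathbf v^s.\tag{A.6}$$

1. *Deterministic bounds.* The $z$-coordinate of the noise satisfies $|\xi_{i,z}|\le2\sigma$. For small $\delta$, we can thus write $v_{i,z}=\delta z_i+r_i$ with $|r_i|\le3\sigma$. The recursion $\bar z^{k+1}=(1-h\delta)\bar z^k-h\bar r^k$ gives $|\bar z^k|\le3\sigma/\delta$.

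By (A.6), the maximum $Z$ of $|z_i^s-\bar z^s|$ over any finite horizon satisfies $Z\le h\Lambda(\delta Z+3\sigma)$. As $\delta h\Lambda\le1/2$, we get $Z\le3\sigma/\delta$. Snapshots are earlier iterates, so differentiating (2.2) now shows that

$$|z_i^k|\le6\sigma/\delta=6\delta R,\qquad|\xi_{i,u}^k|\le12\delta\sigma.\tag{A.7}$$

Divide time into windows $[k_0,k_0+w]$, where $k_0$ is a multiple of $w$. Since $|v_{i,u}|\le C\delta\sigma$, throughout a window we have

$$|u_i^k-\bar u^{k_0}|\le C\nu\sigma\le\delta^2R.\tag{A.8}$$

2. *Fluctuations within a window.* Write $\mathbb E_0$ and $\mathbb P_0$ for conditioning on $\mathcal F_{k_0}$, and define

$$\Xi=\bar u^{k_0+w}-\bar u^{k_0},\qquad\mathcal E=\frac1{nw}\sum_i\sum_{k=k_0}^{k_0+w-1}\mathbb P_0\big(|u_i^k-\bar u^{k_0}|>\tfrac12\big).$$

In (A.6), the exact gradients contribute at most $C\delta$ to $|\Xi|$, and at most $C\nu\le1/4$ to $|u_i^k-\bar u^{k_0}|$. The noise contributions are sums of martingale differences, indexed by time and by agents in $\mathcal A$. Their coefficients are deterministic, with sum of squares at most

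$$C\Big(\frac{h^2wa}{n^2}+h^2\sum_t\|B_t\|^2\Big)\le C\theta.\tag{A.9}$$

The Azuma–Hoeffding inequality and (A.7) give

$$\mathbb E_0|\Xi|^j\le C\delta^j\quad(1\le j\le7),\qquad\mathbb E\,\mathcal E\le2e^{-c/\delta^2}\le C\delta^7.\tag{A.10}$$

3. *Stale snapshots close the gates.* Let $\hat u_i$ be the first coordinate of $\tau_i^{k_0}$. Let $N$ count the refreshes in $\mathcal A$ at times $k_0+1,\dots,k_0+w$. Suppose that

$$\operatorname{dist}(\bar u^{k_0},2\pi\mathbb Z)\le\tfrac12,\qquad\sum_{i\in\mathcal A}\cos\frac{\bar u^{k_0}-\hat u_i}R\le\frac a5,\qquad\mathbb E_0N\le\frac a{10}.\tag{A.11}$$

We claim that

$$\mathbb E_0\Xi\le-\delta+C\mathcal E.\tag{A.12}$$

Consider an agent in $\mathcal A$ with iterate $(u,z)$ and snapshot $(u',z')$. Since $m\ge3$, the conditional variance of its $z$-noise is

$$\frac{\sigma^2}2\Big|\cos(z/R)e^{\mathrm iu/R}-\cos(z'/R)e^{\mathrm iu'/R}\Big|^2\ge\sigma^2\Big(1-\cos\frac{u-u'}R-C\delta^2\Big).$$

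Each refresh changes the cosine sum in (A.11) by at most $2$. Together with (A.8), this shows that throughout the window

$$\sum_i\mathbb E_0(\xi_{i,z}^k)^2\ge a\sigma^2/2.$$

Put $\mathbf M^k=-h\sum_{s=k_0}^{k-1}(J+B_{k-s})\boldsymbol\xi_z^s$. We have $\|(J+B_t)e_l\|^2=1/n+\|B_te_l\|^2$. For $k-k_0\ge w/2$, orthogonality and the hypothesis on $W$ therefore give

$$\frac1n\sum_i\mathbb E_0(M_i^k)^2\ge c\,\sigma^2\theta=c\lambda^2.$$

On the other hand, (A.9) gives $\mathbb E_0(M_i^k)^4\le C\lambda^4$ for all $i$ and all times in the window. These two constants do not depend on $\lambda$ or $A$. Thus, for $k-k_0\ge w/2$, a fixed positive fraction of the agents have $\mathbb E_0(M_i^k)^2\ge c\lambda^2$.

For such an agent and any $\mathcal F_{k_0}$-measurable number $b_i$,

$$\mathbb E_0(b_i+M_i^k)^2\ge b_i^2+c\lambda^2,\qquad\mathbb E_0(b_i+M_i^k)^4\le C(b_i^4+\lambda^4).$$

Fix $\lambda$ sufficiently large. The Paley–Zygmund inequality gives a constant $c_0>0$, independent of $A$, such that

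$$\frac1n\sum_i\mathbb P_0\big(|b_i+M_i^k|\ge3\big)\ge2c_0.\tag{A.13}$$

Let $\tilde{\mathbf z}^k$ solve the $z$-coordinate of (A.6) with $r_i^s$ replaced by zero for $s\ge k_0$. This sequence is $\mathcal F_{k_0}$-measurable. The difference $\mathbf d^k=\mathbf z^k-\tilde{\mathbf z}^k$ satisfies

$$\mathbf d^k=\mathbf M^k-h\delta\sum_{s=k_0}^{k-1}(J+B_{k-s})(\mathbf d^s+\mathbf o^s),\qquad|o_i^s|\le2A\|\psi'\|_\infty.$$

Take absolute values and conditional expectations, and maximize over the agents and the window. For small $\nu$, we obtain first $\mathbb E_0|d_i^k|\le C$ and then $\mathbb E_0|d_i^k-M_i^k|\le C\nu\le c_0$. Markov's inequality and (A.13), with $b_i=\tilde z_i^k$, yield

$$\frac1n\sum_i\mathbb P_0(|z_i^k|\ge2)\ge c_0$$

for at least a third of the times $k_0\le k<k_0+w$.

Finally, the first condition in (A.11) and $\cos1>1/2$ imply

$$-\partial_uF(x_i^k)\le1-\frac A2\,\mathbb I_{\{|z_i^k|\ge2\}}+\frac{3A}2\,\mathbb I_{\{|u_i^k-\bar u^{k_0}|>1/2\}}.$$

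Hence $\mathbb E_0\Xi\le hw\delta(1-Ac_0/6+3A\mathcal E/2)$. The choice $A=12/c_0$ proves (A.12).

4. *Counting the progress.* Group consecutive windows into phases. A phase starting at $\bar u=u_*$ ends at the first window boundary at which either $\bar u\ge u_*+3\pi R$, or at least $a/10$ refreshes in $\mathcal A$ have occurred during the phase. In the first case, call the phase *crossed*.

For the snapshots at the start of the phase, $\sum_{i\in\mathcal A}\cos((u-\hat u_i)/R)$ is a sinusoid in $u$. It is therefore nonpositive on an interval $\mathcal I\subset[u_*,u_*+3\pi R]$ of length $\pi R$. Let $\mathcal C$ be the union of the intervals $(2\pi j-\frac12,2\pi j+\frac12)$ contained in $\mathcal I$. Define

$$\phi(u)=\operatorname{dist}(u,\mathbb R\setminus\mathcal C),\qquad\Phi(u)=\int_{-\infty}^u\phi(v)^6\,dv.$$

The total increment of $\Phi(\bar u)$ over a complete or incomplete phase is nonnegative. Over a crossed phase it is at least $cR$, because $R\ge\delta^{-2}$ is large.

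The function $\phi$ is $1$-Lipschitz and at most $1/2$. Writing $\phi_0=\phi(\bar u^{k_0})$, the increment of $\Phi(\bar u)$ over one window is at most

$$\phi_0^6\,\Xi+C\big(\phi_0^5\,\Xi^2+|\Xi|^7\big).$$

If $\phi_0>0$, the first two conditions in (A.11) hold by the definition of a phase. If the third also holds, (A.10) and (A.12) bound the conditional expected increment by

$$-\delta\phi_0^6+C\delta^2\phi_0^5+C\delta^7+C\mathcal E\le C\delta^7+C\mathcal E.$$

The same bound holds when $\phi_0=0$. In the remaining case, $\mathbb E_0N>a/10$ and the expected increment is at most $C$. In every case it is therefore at most $C(\delta^7+\mathcal E+\mathbb E_0N/a)$.

Round $K$ up to a multiple $K'$ of $w$ and sum over the windows. By (A.10) and the refresh budget,

$$R\,\mathbb E[\text{number of crossed phases}]\le C(h\delta^7+p)K'.$$

The expected number of other phases is at most $1+10pK'$. By (A.8), no local iterate in a phase exceeds $u_*+11R$. Using $R\ge1$ and (A.5), we conclude that

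$$\mathbb E\max_{i,\ k\le K}u_i^k\le CR+Ch\delta^7(K+w).$$

Since $h\delta^6=1/\Gamma_0$ and $R\le C\delta/p$, this proves (A.4). Stalling follows from (2.1) and Markov's inequality, with $\gamma=\delta$ and $U=\delta T/4-1$. □

*Proof of Theorem 2.* Take $\mathcal A=\{1,\dots,n\}$ and $p=q/n$.

For case 1, Proposition 2 lets us assume $h<2$ and $h\chi\le12$. It then also supplies the lower bound $c\chi T$. For $W=W_\rho$,

$$B_t=b_t(I-J),\qquad b_t=\rho^t(1-t/\chi).$$

We have $b_1=\rho^2$, and $b_t\ge1/4$ for $t\le\chi/2$. Hence (A.3) holds with a universal $c_1$. Also, $h\Lambda\le Ch\chi\le C$.

If $h\Gamma_0$ exceeds a sufficiently large constant, Proposition 3 gives stalling for $c\Gamma_0T$ iterations. Otherwise, the first example of Proposition 2 does so. Since $\Gamma(q)\le\chi+2\Gamma_0$, one of these examples proves the claim.

For case 2, take $\rho=1/\sqrt3$. We may assume $h<2$, and then $h\chi\le12$. Taking $c_D$ small forces $n\ge2D^2$. The probability vector $W^2e_l$ has at most $D^2$ nonzero entries, so

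$$\|B_1e_l\|^2=\|W^2e_l\|^2-\frac1n\ge\frac1{2D^2}.$$

This proves (A.3). The estimate $\|Q^t\|_\infty\le\min\{2,\sqrt n\rho^t\}$ gives $\Lambda\le C\log^2n$. Since $\Gamma_0\ge c\sqrt{n/q}$,

$$\delta h\Lambda\le C(q/n)^{1/12}\log^2n,$$

which is as small as required when $c_D$ is small. The same two alternatives for $h\Gamma_0$ finish the proof. □

*Proof of Theorem 3.* For the upper bounds, Lemma 2 gives (3.2) with

$$\alpha_s=(t_0+1)!\,n^{t_0+1}s^{-t_0},\qquad\kappa=\alpha_1.$$

If $t_0=0$, then $H=\kappa=n$. For $\rho^2\le1/3$, the bracket in (3.3) is $O(n^{1/3}+\rho\sqrt n)$. If $t_0\ge1$ and $\rho=0$, then $H^2/n=O_{t_0}(n^{2t_0})$. Theorem 1 gives all three upper bounds.

For the lower bounds, take $a\le n/2$ in (2.2) and append two coordinates $x'\in\mathbb R^2$. Add $\langle b_i,x'\rangle$ to every component of agent $i$. Here $b_i=0$ on $\mathcal A$, and the other $n-a\ge2$ vectors are equally spaced on a circle of radius $B$ about the origin. These terms sum to zero. They affect the $(u,z)$ iterates only through the refresh rule.

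By (A.7), agents in $\mathcal A$ always have $g_i\le C\sigma$, while the others have $g_i\ge B$. For large $B$, the GMS chain therefore stays in $\mathcal A$ with probability at most $a/n$. It enters $\mathcal A$ from outside with probability at most $Cn\sigma/B$. Induction gives

$$\mathbb P(i_t\in\mathcal A\mid\mathcal H_k)\le(a/n)^t+2Cn\sigma/B.$$

Choose $B=C'qn^{t_0+2}\sigma$ with $C'$ large. Summing over the retained states yields

$$\mathbb E\big[|S^k\cap\mathcal A|\mid\mathcal H_k\big]\le3(a/n)^{t_0+1}.$$

If $t_0=0$, take $a=\lfloor n/2\rfloor$ and $p=3/n$, so that $\Gamma_0\ge c(n^{1/3}+\rho\sqrt n)$. If $t_0\ge1$, take $a=1$ and $p=3n^{-t_0-1}$, so that $\Gamma_0\ge cn^{2t_0/3}$. In both cases, GMS satisfies the refresh condition of Proposition 3.

By (A.5), $\sigma/\delta\le C/p$. Hence $\zeta^2\le B^2\le\delta^2T/4$ once $T$ exceeds a threshold independent of $h$. Now apply Propositions 2 and 3 as in the proof of Theorem 2. In the $D$-sparse case, that argument requires $n\ge n_0(D)$. For smaller $n$, the bound $cT$ from Proposition 2 suffices. □

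*Proof of Corollary 1.* The Bernoulli rule satisfies (3.2) with $\alpha_s=H=n/q$ and $\kappa=1$. Since $\beta\le\chi$, the bracket in (3.3) is at most $2\Gamma(q)$. Theorems 1 and 2 prove the first assertion.

For the second, take $T\ge C(\chi+m)$. A rule with budget $q\le n/m$ also has budget $n/m$, so it costs at least $c\,\Gamma(n/m)T$ per agent. For $q\ge n/m$, the cost is at least $c(qm/n)\Gamma(q)T\ge c\,\Gamma(n/m)T$, because $q\Gamma(q)$ is nondecreasing. The Bernoulli rule with $q=n/m$ attains this order. □
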